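# The Sample Complexity of Revenue Maximization with Affiliated Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to learn a nearly optimal single-item auction when the bidders' values are affiliated, the standard model of positive correlation in auction theory. For $n$ bidders with values in $[0,1]$ and any sufficiently small constant error, the answer is $\exp(n^{1/2\pm o(1)})$. The benchmark is the best dominant-strategy, ex post individually rational mechanism. The upper bound assumes no density, regularity or known support, although the problem is unlearnable under arbitrary correlation. The lower bound holds even when each bidder has at most two possible values, so the nearly linear bound of Guo, Huang, and Zhang (STOC 2019) for independent bidders does not survive positive correlation. If the correlation comes from a constant number of common shocks, polynomially many samples suffice.

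## 1 Introduction

A seller has one item, and $n$ bidders have private values for it in $[0,1]$. The value profile is drawn from a distribution $D$ that the seller does not know. She sees $m$ past profiles and must commit to a truthful auction. How large must $m$ be for her expected revenue to come within $\epsilon$ of the optimum?

For independent values, the optimal auction is Myerson's [20], and the question has a sharp answer. Cole and Roughgarden [5] proved the first polynomial bounds, for regular distributions. Guo, Huang, and Zhang [13] showed that for values in $[0,1]$ the right number is $\tilde\Theta(n\epsilon^{-2})$.

Values in one auction, however, tend to move together. An advertising slot or a timber tract that is good for one bidder is probably good for the others, and an optimal auction uses the other bids to set each bidder's price.

With unrestricted correlation this cannot be learned at all. Let bidder 2 take one of $N$ tiny values uniformly at random. Let a random table, indexed by that value, decide whether bidder 1 has value $1/2$ or $1$. A seller who knows the table earns about $3/4$. A seller with $o(N)$ samples earns about $1/2$, and $N$ is arbitrary.

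Auction theory usually excludes such examples by assuming *affiliation* [17]. For a density or probability mass function $\mu$, this is the inequality

$$\mu(u)\,\mu(v)\le \mu(u\wedge v)\,\mu(u\vee v),\tag{1}$$

where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Every product distribution satisfies it. Dobzinski, Fu, and Kleinberg [8] asked when good auctions for correlated bidders can be found from samples. For affiliated bidders, we know of no previous finite upper bound on the sample complexity, and of no lower bound beyond the one for independent bidders.

### 1.1 Previous Approaches

**Learning the Marginals.** Guo et al. [13] shade each empirical marginal downward and run Myerson's auction on the product. They combine revenue monotonicity [7] with the fact that a slightly shaded product distribution is statistically close to the original. See [14] for a generalization. With correlated bidders, the marginals determine neither the optimal auction nor its revenue.

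**Nets of Auctions.** Another method finds a small class containing a nearly optimal auction and selects from it by empirical revenue [7, 18]. The selection works under any correlation, but the known classes are nearly optimal because of Myerson's characterization. For affiliated bidders, a virtual-value characterization is available under regularity assumptions [22]. Even then, each virtual value is an unknown function of all $n$ bids.

**Restricting the Winner.** Lookahead auctions [21, 8] sell only to the highest bidders and treat the remaining bids as information. They assume access to conditional distributions, which samples do not provide. Under general correlation they can also lose a $1/(e+1)$ fraction of the revenue, even if only one bidder is excluded [9].

### 1.2 Our Contributions

We show that optimal auctions for affiliated bidders are learnable, and that the logarithm of the sample complexity is $n^{1/2\pm o(1)}$.

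| Dependence among bidders | Lower bound | Upper bound |
|---|---|---|
| Independent | $\Omega(n)$ [13] | $\tilde O(n)$ [13] |
| Affiliated, $d$ common shocks | $\Omega(n)$ [13] | $\tilde O(n^{4d+4})$ (Theorem 1) |
| **Affiliated** | $\exp\big(\sqrt n\,e^{-O(\sqrt{\ln n})}\big)$ (Theorem 2) | $\exp\big(O(\sqrt n\ln^2 n)\big)$ (Theorem 1) |
| Arbitrary | infinite | none |

*Table 1: Sample complexity for a sufficiently small constant $\epsilon$ and constant $d$.*

These results concern the dependence on $n$. The dependence on $\epsilon$ in our upper bounds is of tower type, and the learner is not computationally efficient. We leave both issues open.

**The Algorithm.** The learner rounds bids to a grid of empirical quantiles. It then maximizes empirical revenue over a finite class of auctions determined by that grid. Most of the work is in constructing the class.

**Analysis via Averaging over Scales.** We must first show that the low-order digits of the bids are not worth much. For independent bidders, one can average an optimal auction over each cell of a grid. Under correlation this breaks truthfulness, because a bidder who changes her cell also changes how the others are distributed within theirs.

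We average over many nested grids instead. For a given deviation, the coarse scales are nearly monotone for one reason and the fine scales for another, so only one scale is lost. The lattice structure in (1) then lets us restore exact truthfulness without overselling. We use this discretization to describe a nearly optimal auction by polynomially many monotone functions of the losing bids.

**Analysis via Information Theory.** We next need one small family that approximates these functions under every affiliated distribution. Here we adapt the shading idea of [13]. An affiliated vector is a monotone image of independent seeds, and raising a small multiple of $\sqrt n$ random seeds is statistically almost invisible. Two monotone maps with similar low-degree behavior dominate each other after this shift. That is enough to transfer an approximation from one distribution to another.

**Lower Bound Construction.** One bidder's optimal price is determined by hierarchical votes among the others. Each committee follows its majority and abstains on a tie. When the top committee ties, the chain of ties below it identifies one of $\exp(n^{1/2-o(1)})$ mutually incomparable sets of profiles. We break the tie by a separate hidden bit on each set. A weak reward for lopsided votes makes the joint distribution affiliated for every choice of these bits.

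### 1.3 Other Related Works

With only interim individual rationality, correlation can allow full surplus extraction [6]. Fu et al. [11] and Yang and Bei [24] study that setting with samples, for finite type spaces. Correlation across the items of one bidder is studied in [10, 2]. Guo, Liu, and Conitzer [15] use neural networks to design auctions for correlated bidders.

Bshouty and Tamon [3] showed that monotone Boolean functions are learnable from $2^{\tilde O(\sqrt n)}$ samples under product distributions. Our low-degree truncation follows theirs. See [1] for nearly tight bounds, and [4] for low-degree learning under several classes of correlated distributions. Encoding a positively dependent vector by independent seeds is a classical device, used for example in [12]. Hiding independent bits in a monotone function is familiar from lower bounds based on Talagrand's construction [23], and the sensitivity of recursive majorities is studied in [19]. Those constructions do not make the input and the output jointly affiliated.

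## 2 Preliminaries

### 2.1 Model

**Auctions.** An *auction* is a measurable map $x:[0,1]^n\to[0,1]^n$ such that $\sum_i x_i\le1$ and each $x_i$ is nondecreasing in $v_i$. Bidder $i$ pays

$$p_i(v)=v_i\,x_i(v)-\int_0^{v_i}x_i(t,v_{-i})\,dt.\tag{2}$$

This mechanism is dominant-strategy truthful and ex post individually rational. Every mechanism with these two properties, randomized or not, has such an allocation rule and charges at most (2) [20]. Let $\mathrm{Opt}(D)$ be the supremum of the expected revenue over all auctions. The revenue at any profile lies in $[0,1]$.

**Grids.** A *grid* partitions each coordinate into finitely many intervals, called *cells*. Singletons are allowed. A grid is *$\rho$-fine* for a distribution if every non-singleton cell has length at most $\rho$ and marginal probability at most $\rho$. Cutting at quantiles shows that such grids always exist.

A *$\mathcal G$-auction* is one whose allocation depends only on the cells of the grid $\mathcal G$. By (2), its payments also depend only on the cells. Let $\mathrm{Opt}_{\mathcal G}$ be the best revenue of a $\mathcal G$-auction. It is the value of a finite linear program.

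**Affiliation.** A random vector is *affiliated* if, for every grid, the mass function of its cell indices satisfies (1). This definition allows atoms and singular distributions. *Monotone* means coordinatewise nondecreasing.

An affiliated distribution has *$d$ common shocks*, where $d\ge1$, if $V_i=h_i(Z,U_i)$ for functions $h_i$ that are monotone in $Z$. Here $Z\in[0,1]^d$ and $U_1,\dots,U_n\in[0,1]$ are independent and uniform. The shocks are unobserved and the $h_i$ are unknown. The case $d=1$ includes conditionally independent private values with monotone likelihood ratios.

**Sample Complexity.** A learner maps $m$ independent profiles from $D$ to an auction. It succeeds if that auction has expected revenue at least $\mathrm{Opt}(D)-\epsilon$.

### 2.2 Technical Preliminaries

We write $\mathcal L(\cdot)$ for a law and $d_{\rm TV}$ for total variation distance. The following facts are standard.

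**Lemma 1** ([16, 17]).

(a) *A distribution whose density with respect to a product measure satisfies (1) is affiliated. Affiliation is preserved by deleting coordinates, adding constant coordinates, rounding to a grid, and conditioning on a product of intervals of positive probability.*

(b) *Let $X$ be affiliated with finite support, let $J$ be a set of coordinates, and let $f$ be monotone. Then $\mathbf E[f(X_{-J})\mid X_J=z]$ is monotone in $z$ on the support of $X_J$.*

A monotone $[0,1]$-valued function on a finite set extends to the whole cube: take the maximum over the points below, or $0$ if there are none. We use this extension without comment. The next three lemmas are proved in Appendix A.

**Lemma 2.** *Let $X$ be affiliated with finite support, and let $f$ be monotone with values in $[0,1]$. For each $j\in J$, partition coordinate $j$ into intervals, so that any interval containing two or more support points has probability at most $\rho_j$. Obtain $X^-$ and $X^+$ by moving each such coordinate to the least and the greatest support point of its interval. Then*

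$$\mathbf E[f(X^+)-f(X^-)]\le\sum_{j\in J}\rho_j.$$

**Lemma 3.** *For $X$ and $f$ as in Lemma 2 and any set $J$ of coordinates,*

$$\sum_{s\in J}\mathbf E\,\big|f(X)-\mathbf E[f(X)\mid X_{-s}]\big|\le\sqrt{|J|}.$$

**Lemma 4.** *Let $X$ be affiliated. Let $I_-<I_0<I_+$ be disjoint intervals, each containing $X_i$ with positive probability. Let $P_-,P_0,P_+$ be the corresponding conditional laws of $X_{-i}$. Then $d_{\rm TV}(P_0,P_-)\le d_{\rm TV}(P_+,P_-)$.*

## 3 Upper Bounds

Throughout this section, $1/\epsilon$ is an integer and $n$ is sufficiently large in terms of $\epsilon$. We can arrange the latter by adding bidders of value zero.

### 3.1 Revenue Maximization on an Empirical Grid

> **Algorithm 1.**
> 1. From the first half of the samples, compute each bidder's empirical quantiles at the multiples of $1/(2n^3)$.
> 2. Use these quantiles, the multiples of $n^{-3}$, and the multiples of $\epsilon$ as breakpoints. Let $\mathcal G$ be the grid whose cells are the breakpoints and the open gaps between them.
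> 3. Return the auction in a finite class $\mathcal M(\mathcal G)$ with the largest revenue on the second half.

The class comes from the following lemma. For distributions with common shocks, we substitute a smaller class in Section 3.3.

**Lemma 5.** *Let $\mathcal G$ have at most $10n^3$ cells per bidder, and let every multiple of $\epsilon$ be a singleton cell. There is a set $\mathcal M(\mathcal G)$ of $\mathcal G$-auctions with*

$$\ln|\mathcal M(\mathcal G)|\le\exp\big(O_\epsilon(\sqrt n\ln^2n)\big)$$

*and the following property. If $D$ is affiliated and $\mathcal G$ is $n^{-3}$-fine for $D$, then some member of $\mathcal M(\mathcal G)$ has revenue at least $\mathrm{Opt}(D)-11\epsilon$.*

**Theorem 1.** *For every $\epsilon,\delta\in(0,1)$, one can learn an auction with revenue at least $\mathrm{Opt}(D)-\epsilon$, with probability at least $1-\delta$, from*

1. *$\exp\big(O_\epsilon(\sqrt n\ln^2(2n))\big)\cdot\ln(2/\delta)$ samples, if $D$ is any affiliated distribution on $[0,1]^n$;*
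2. *$O_{\epsilon,d}\big(n^{4d+4}\ln(2n/\delta)\big)$ samples, if in addition $D$ has $d$ common shocks.*

By rescaling, the same bounds give a multiplicative $1-\epsilon$ approximation for values in $[1,H]$, for any fixed $H$.

### 3.2 Analysis: Proof of Lemma 5

#### Step 1: Analysis via Averaging over Scales

We prove the discretization for $k$ bidders in the presence of a public signal $W$. Write $\mathrm{Opt}(V\mid W)$ for the optimal revenue under the conditional law of $V$. It will matter that the size of the grid does not depend on $W$.

**Lemma 6.** *For every $k$ and $\epsilon$ there are $\rho(k,\epsilon)>0$ and $K(k,\epsilon)$ with the following property. Let $(V,W)$ be affiliated, where $V\in[0,1]^k$ and $W$ has finite support. Every $\rho(k,\epsilon)$-fine grid for $V$ has a coarsening $\mathcal C$, with at most $K(k,\epsilon)$ cells per bidder, such that*

$$\mathbf E\,\mathrm{Opt}_{\mathcal C}(V\mid W)\ge\mathbf E\,\mathrm{Opt}(V\mid W)-\epsilon .$$

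*Proof.* Set

$$\gamma=\frac{\epsilon}{k(3k+6)},\qquad \eta=\frac{\gamma^3}{26},\qquad L=\lceil\eta^{-2}\rceil .$$

**The scales.** For $\rho'\ge\rho$, a $\rho$-fine grid has a $\rho'$-fine coarsening with at most $4/\rho'+1$ cells per bidder. To obtain it, merge consecutive cells greedily. Any two consecutive groups then have total length or total probability above $\rho'$.

Taking common refinements, we get successively finer grids $\mathcal C_1,\dots,\mathcal C_{L+1}=\mathcal C$, all of which coarsen the given grid, such that:

- $\mathcal C_\ell$ has at most $K_\ell$ cells per bidder;
- $\mathcal C_1$ is $\gamma$-fine, and $\mathcal C_{\ell+1}$ is $\eta/(kK_\ell)$-fine.

The numbers $K_\ell$, and the fineness needed of the given grid, depend only on $k$ and $\epsilon$. This defines $K(k,\epsilon)$ and $\rho(k,\epsilon)$.

When a bidder $i$ is fixed, we use the following notation. Let $Z=(V_{-i},W)$. Let $A^\ell$ be the level-$\ell$ cell of $V_i$. Let $Z^\ell$ consist of the level-$\ell$ cells of $V_{-i}$ and the exact value of $W$. For $\ell\le L$ we claim that

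$$\mathbf E\,d_{\rm TV}\big(\mathcal L(A^\ell\mid Z),\,\mathcal L(A^\ell\mid Z^{\ell+1})\big)\le\eta.\tag{3}$$

To see this, first replace $Z$ by any finite rounding $Z'$ that refines $Z^{\ell+1}$. For each cell $a$, the function $f_a(Z')=\Pr[A^\ell\ge a\mid Z']$ is monotone. Both it and its average given $Z^{\ell+1}$ lie between $f_a(Z'^-)$ and $f_a(Z'^+)$, where the rounding is to level $\ell+1$. By Lemma 2, their expected absolute difference is at most $\eta/K_\ell$. Summing over $a$ bounds the total variation distance. Now refine $Z'$ to $Z$ and apply martingale convergence.

The left side of (3) is also the distance between the law of $(A^\ell,Z)$ and the law that makes these two conditionally independent given $Z^{\ell+1}$. We use both forms.

**Averaging.** Fix an auction $x(\cdot,w)$ for each value $w$ of $W$. Let $\bar x^\ell$ be its conditional expectation given $W$ and the level-$\ell$ cells of $V$, defined to be zero on null cells. Put

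$$\bar x=\frac1L\sum_{\ell=1}^L\bar x^\ell .$$

Then $\sum_i\bar x_i\le1$ everywhere.

For bidder $i$, let $m^\ell=\mathbf E[x_i\mid A^\ell,Z^{\ell+1}]$, and define three error terms:

$$
\begin{aligned}
e^\ell&=|m^\ell-\bar x_i^\ell|+d_{\rm TV}\big(\mathcal L(Z\mid A^\ell,Z^{\ell+1}),\,\mathcal L(Z\mid Z^{\ell+1})\big),\\
\tau^\ell&=d_{\rm TV}\big(\mathcal L(A^\ell\mid Z^{L+1}),\,\mathcal L(A^\ell\mid Z^{\ell+1})\big),\\
\Delta^\ell&=e^\ell+\frac8\gamma\big(\bar e^\ell+\tau^\ell\big),\qquad\text{where }\bar e^\ell=\mathbf E[e^\ell\mid Z^{\ell+1}].
\end{aligned}
$$

The sequence $\bar x_i^1,m^1,\bar x_i^2,m^2,\dots$ is a martingale in $[0,1]$. Hence $\sum_\ell\mathbf E(m^\ell-\bar x^\ell_i)^2\le1$. Together with (3), this gives $\frac1L\sum_\ell\mathbf Ee^\ell\le2\eta$. By (3) and convexity, $\mathbf E\tau^\ell\le\eta$. Therefore $\frac1L\sum_\ell\mathbf E\Delta^\ell\le\gamma^2$.

A *point* is a profile of $\mathcal C$-cells together with a value of $W$. From bidder $i$'s side we write it as $(c,z)$, where $c$ is her own cell. A point is *good* if it has positive probability and, for every bidder,

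$$\Pr[A^{L+1}\le c\mid z]\ge\gamma,\qquad \Pr[A^{L+1}\ge c\mid z]\ge\gamma,\qquad \frac1L\sum_{\ell=1}^L\Delta^\ell(c,z)\le\gamma.\tag{4}$$

Each condition fails with probability at most $\gamma$. So the realized point is good with probability at least $1-3k\gamma$.

**Approximate monotonicity.** Let $u=(c',z)$ be good. Let $v=(c,z)$ be a point of positive probability with $c\ge c'$ and $\Pr[A^{L+1}\ge c\mid z]\ge\gamma$. We show that

$$\bar x_i(v)\ge\bar x_i(u)-2\gamma.\tag{5}$$

At level $\ell$, let $a'\le a$ be the cells containing $c'$ and $c$. Let $B$ be the value of $Z^{\ell+1}$ at $z$. Call the level *coarse* if $a'=a$ or $\Pr[A^\ell=a\mid z]\ge\gamma/2$, and *fine* otherwise. The coarse levels form an initial segment of $1,\dots,L$. We prove that

$$\bar x_i^\ell(u)-\Delta^\ell(u)\le
\begin{cases}\bar x_i^{\ell}(v)&\text{if $\ell$ is coarse,}\\ \bar x_i^{\ell+1}(v)&\text{if $\ell$ is fine.}\end{cases}\tag{6}$$

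This is immediate if $a'=a$. It is also immediate if $\tau^\ell(z)>\gamma/4$, because then $\Delta^\ell(u)>1$. Assume neither holds. Put $t=\sup a'$ and $g=\mathbf E[x_i(t,Z)\mid B]$. Since $x_i$ is nondecreasing in $v_i$,

$$\bar x^\ell_i(u)\le g+e^\ell(a',B).\tag{7}$$

If the level is coarse, then $\Pr[A^\ell=a\mid B]\ge\gamma/4$. Hence

$$\bar x_i^\ell(v)\ge g-e^\ell(a,B)\ge g-4\bar e^\ell(B)/\gamma .$$

If the level is fine, the events $A^\ell<a$ and $A^\ell>a$ each have probability at least $\gamma/2$ given $z$. So each has probability at least $\gamma/4$ given $B$. Let $P=\mathcal L(Z\mid B)$, and let $P_-$ and $P_+$ be the laws of $Z$ conditioned further on these two events. Then

$$d_{\rm TV}(P_-,P)+d_{\rm TV}(P_+,P)\le4\bar e^\ell(B)/\gamma .$$

Let $P_0$ be the law of $Z$ given $B$ and given that $V_i$ lies in the level-$(\ell+1)$ cell containing $c$. By Lemma 4 and the triangle inequality, $d_{\rm TV}(P_0,P)\le8\bar e^\ell(B)/\gamma$. This holds however unlikely that cell is. Thus $\bar x_i^{\ell+1}(v)\ge g-8\bar e^\ell(B)/\gamma$.

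In both cases (7) gives (6). Now sum (6) over $\ell$. No level occurs twice on the right, so that side totals at most $L\bar x_i(v)+1$. Then (5) follows from (4) and $1/L\le\gamma$.

**Exact truthfulness.** Define

$$y_i(c,z)=\max\Big(\{0\}\cup\big\{\bar x_i(c',z)-2\gamma:\ c'\le c,\ (c',z)\text{ good}\big\}\Big).$$

This is nondecreasing in $c$. We check that $\sum_iy_i(v)\le1$ at every point $v$. That is clear if at most one term is positive.

Otherwise, take any $i$ with $y_i(v)>0$, and some $j\ne i$ with $y_j(v)>0$. Let $u$ and $u'$ be good points attaining the two maxima. Then $v=u\vee u'$, so $v$ has positive probability by (1). The point $u'$ agrees with $v$ in coordinate $i$ and is weakly lower elsewhere. By Lemma 1(b), the second condition of (4) for bidder $i$ passes from $u'$ to $v$. Hence (5) applies, and $y_i(v)\le\bar x_i(v)$. Summing over $i$ shows that $y$ is a $\mathcal C$-auction for each $w$.

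**Revenue.** At good points, $y_i\ge\bar x_i-2\gamma$. Since all cells have length at most $\gamma$,

$$\mathbf E[V_iy_i]\ge\mathbf E[V_ix_i]-(3k+3)\gamma .$$

It remains to bound the integral in (2). Extend $x_i$ as a constant to bids above $1$, and let $g^\ell(t)=\mathbf E[x_i(t+\gamma,Z)\mid Z^{\ell+1}]$. The argument for (7) and the third condition of (4) give $y_i(t,Z)\le\frac1L\sum_\ell g^\ell(t)$.

The event $V_i\ge t$ is contained in an event determined by $A^\ell$, which in turn implies $V_i\ge t-\gamma$. So the conditional independence form of (3) yields

$$\mathbf E\big[\mathbf 1_{V_i\ge t}\,g^\ell(t)\big]\le\mathbf E\big[\mathbf 1_{V_i\ge t-\gamma}\,x_i(t+\gamma,Z)\big]+\eta .$$

Integrating over $t$ gives $\mathbf E\int_0^{V_i}y_i\le\mathbf E\int_0^{V_i}x_i+3\gamma$. Each bidder's expected payment therefore falls by at most $(3k+6)\gamma=\epsilon/k$. Since $x$ was arbitrary, the lemma follows. ∎

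#### Step 2: Separating Buyers from Signals

Rank the bidders by their *rounded values* $\epsilon\lfloor v_i/\epsilon\rfloor$, breaking ties by index. For $k<n$, a *$k$-box* $\beta=(T,j,r)$ is the set of profiles in which the top $k$ bidders form the set $T$, the next bidder is $j$, and her rounded value is $r$. Each box is a product of intervals. There are at most $n^{k+1}(1/\epsilon+1)$ boxes. Within a box, write $W=V_{-T}$.

Suppose we choose an auction among $T$ for each box and each value of $W$. These choices combine into one $n$-bidder auction, as in [21, 8]. Indeed, as a bidder raises her bid, she receives nothing until she enters $T$. From then on, neither the box nor $W$ changes. By (2), she pays at least what the local auction charges, and at least $r$ per unit received.

For finitely supported $D$, let

$$\mathrm{Top}_k(D)=\mathbf E\,\mathrm{Opt}(V_T\mid\beta,W).$$

This bounds the revenue of every auction that sells only to $T$.

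**Lemma 7.** *There is $k^*=k^*(\epsilon)$ such that every finitely supported affiliated $D$ with $n>k^*$ satisfies $\mathrm{Top}_k(D)\ge\mathrm{Opt}(D)-4\epsilon$ for some $k\le k^*$.*

*Proof.* Fix $k$. In a $k$-box, bidders outside $T$ pay at most $r+\epsilon$ per unit. Replace them by one fictitious bidder of value $r$, who buys whatever $T$ leaves. This shows that

$$\mathrm{Opt}(D)\le\mathbf E\,\mathrm{Opt}\big((V_T,r)\mid\beta,W\big)+\epsilon .$$

Apply Lemma 6 to these $k+1$ bidders in each box of positive probability. We get grids $\mathcal C_\beta$ with at most $K=K(k+1,\epsilon)$ cells per bidder. Let $P_W$ be the law of the cells of $V_T$ given $\beta$ and $W$. Define

$$\mathrm{Val}_\beta(P)=\max_x\sum_cP(c)\Big[\sum_{i\in T}p_i(c)+r\Big(1-\sum_{i\in T}x_i(c)\Big)\Big],$$

where $x$ ranges over $\mathcal C_\beta$-auctions among $T$. The bracket lies in $[0,1]$, and

$$\mathrm{Opt}(D)\le\mathbf E\,\mathrm{Val}_\beta(P_W)+2\epsilon.\tag{8}$$

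Each of the at most $K^k$ functions $f_c(W)=P_W(\{c':c'\ge c\})$ is monotone by Lemma 1(b). They determine $P_W$ by inclusion–exclusion. If $\tilde P$ is obtained in the same way from any numbers $\tilde f_c$, then

$$\|P_W-\tilde P\|_1\le2^k\sum_c|f_c(W)-\tilde f_c|.\tag{9}$$

We now let a real bidder play the fictitious one, adapting the random reserve bidder of [8]. Take $k'>k$, and let $\beta'=(T',j',r')$ be the $k'$-box of the bids. Consider the following rule.

1. Pick $s\in T'$ uniformly. Compute $\hat\beta=(T,j,r)$ from the ranking of the bidders other than $s$.
2. Let $\tilde P$ be the law of the $\mathcal C_{\hat\beta}$-cells of $V_T$, given $V\in\hat\beta\cap\beta'$ and the bids outside $T\cup\{s\}$.
3. Run a maximizer for $\mathrm{Val}_{\hat\beta}(\tilde P)$ among $T$, and give what is left to $s$. If the conditioning event is null, sell nothing.

This rule is an auction. A bidder $i$ receives nothing outside $T'$, and $\beta'$ stays fixed once she is inside. If $s=i$, her allocation is then constant. If $s\ne i$, she receives nothing until she enters $T$, after which $\hat\beta$ and $\tilde P$ stay fixed.

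Except with probability $(k+1)/k'$, bidder $s$ is not among the top $k+1$. In that case $\hat\beta$ is the true $k$-box $\beta$. Since $\beta$ and $W$ determine $\beta'$, we also have $\tilde P=\mathbf E[P_W\mid\beta,\beta',W_{-s}]$. Bidder $s$ pays at least $r'$ per unit. So the expected revenue given $\beta$, $W$ and $s$ is at least

$$\mathrm{Val}_\beta(P_W)-2\|P_W-\tilde P\|_1-(r-r').$$

Apply Lemma 3 to each $f_c$, under the law of $W$ given $\beta\cap\beta'$. With (8) and (9), this gives

$$\mathrm{Top}_{k'}(D)\ge\mathrm{Opt}(D)-2\epsilon-\frac{k+1}{k'}-\frac{2(2K)^k}{\sqrt{k'}}-\mathbf E[r-r'].$$

Choose $k'=k'(k,\epsilon)$ so that the two fractions sum to at most $\epsilon$. Starting from $k=1$, iterate this choice $1/\epsilon$ times, and let $k^*$ be the last value. The terms $\mathbf E[r-r']$ telescope to at most $1$, so one of them is at most $\epsilon$. ∎

#### Step 3: Analysis via Information Theory

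**Lemma 8.** *For $n,N\ge2$ and $\eta\in(0,1)$, there is a family $\mathcal F$ of functions $[N]^n\to[0,1]$ with*

$$\ln|\mathcal F|\le\exp\Big(O\big(\sqrt n\,\eta^{-1}\ln^2(nN/\eta)\big)\Big)$$

*and the following property. For every affiliated $X\in[N]^n$ and every monotone $f:[N]^n\to[0,1]$, some $g\in\mathcal F$ has $\mathbf E|f(X)-g(X)|\le\eta$.*

*Proof.* It is enough to achieve error $O(\eta)$. We may assume that $1/\eta\ge3$ is an integer and that the values of $f$ are multiples of $\eta$.

**Seeds.** Generate $X_1,X_2,\dots$ in turn, by applying the conditional quantile functions to independent uniform variables in $(0,1]$. By Lemma 1, this map is monotone.

Round the uniform variables up to multiples of $1/M$, where $M=nN/\eta$. The output first changes at a given step with probability at most $N/M$. So there is a monotone $\Gamma:[M]^n\to[N]^n$ with $d_{\rm TV}(\Gamma(U),X)\le\eta$, where $U$ is uniform on $[M]^n$. It therefore suffices to approximate $f$ under $\Gamma(U)$ for every monotone pair $(\Gamma,f)$.

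**Shifting the seeds.** Let $\lambda=\eta/\sqrt n$. Obtain $U^+$ by replacing each coordinate of $U$, independently with probability $\lambda$, by its maximum with a fresh uniform element of $[M]$. In each coordinate, the likelihood ratio of $U^+$ to $U$ lies in $[1-\lambda,1+\lambda]$. The KL divergence is thus at most $n\lambda^2$, and Pinsker's inequality gives $d_{\rm TV}(U,U^+)\le\eta$.

Define $\mathsf Ah(u)=\mathbf E[h(U^+)\mid U=u]$, an operator from $L^2(U^+)$ to $L^2(U)$. In one coordinate, with $U'$ an independent copy of $U$,

$$\mathbf E\,\mathrm{Var}\big(h(U^+)\mid U\big)\ge\lambda(1-\lambda)\,\mathbf E\big(h(U)-h(U\vee U')\big)^2=\lambda(1-\lambda)\,\mathrm{Var}\,h(U)\ge\frac\lambda2\,\mathrm{Var}\,h(U^+).$$

So the one-coordinate operator fixes constants, preserves means, and has norm at most $e^{-\lambda/4}$ on functions of mean zero. Its tensor power therefore has at most $(nM)^q$ singular values above $e^{-\lambda q/4}$, for every positive integer $q$.

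Put $R=nN+1/\eta$, $\zeta=\eta/R$ and $q=\lceil4\lambda^{-1}\ln(1/\zeta)\rceil$. The image of the unit ball under $\mathsf A$ is within $\zeta$ of a unit ball of dimension at most $(nM)^q$. Hence it can be partitioned into at most $(3/\zeta)^{(nM)^q}$ parts of diameter at most $4\zeta$.

**The family.** For a monotone pair $(\Gamma,f)$, let $\hat\Gamma=(\Gamma,f\circ\Gamma)$. This map is described by at most $R$ monotone indicators $h=\mathbf 1[\hat\Gamma_j\ge c]$. Call two pairs equivalent if, for all corresponding indicators $h$ and $h'$, the functions $\mathsf Ah$ and $\mathsf Ah'$ lie in the same part. Choose one pair $(\Gamma',g)$ from each class, and put $g$ in $\mathcal F$. The size bound follows.

Suppose $(\Gamma,f)$ is equivalent to $(\Gamma',g)$. By monotonicity, $\mathsf Ah=1$ wherever $h=1$. Hence

$$\Pr[h(U)=1,\ h'(U^+)=0]=\mathbf E\big[h\cdot(\mathsf Ah-\mathsf Ah')\big]\le4\zeta .$$

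By a union bound, $\hat\Gamma(U)\le\hat\Gamma'(U^+)$ except with probability $4\eta$. The same holds with the two pairs exchanged.

Shift $U^+$ once more to get $U^{++}$. The law of $(U^+,U^{++})$ is within $\eta$ of the law of $(U,U^+)$. So each of the following chains fails with probability at most $9\eta$:

$$g(\Gamma(U))\le g(\Gamma'(U^+))\le f(\Gamma(U^{++})),\qquad f(\Gamma(U))\le g(\Gamma'(U^+))\le g(\Gamma(U^{++})).$$

The difference $f(\Gamma(U^{++}))-f(\Gamma(U))$ is nonnegative and has expectation at most $d_{\rm TV}(U^{++},U)\le2\eta$. The first chain therefore gives $\mathbf E(g-f)_+\le11\eta$ under $\Gamma(U)$. In the same way, the second gives $\mathbf E(f-g)_+\le11\eta$. ∎

#### Step 4: Assembling the Class

*Proof of Lemma 5.* **Reduction to finite support.** Apply Lemma 6 to all $n$ bidders, with no signal. It gives a grid $\mathcal G'$ with $\mathrm{Opt}_{\mathcal G'}(D)\ge\mathrm{Opt}(D)-\epsilon$, and we may take $\mathcal G'$ to refine $\mathcal G$. Move each value to the midpoint of its $\mathcal G'$-cell. This preserves affiliation, the fineness of $\mathcal G$, and the revenue of every $\mathcal G'$-auction. At a cost of $\epsilon$, we may thus assume that $D$ has finite support. Take $k$ from Lemma 7, at a further cost of $4\epsilon$.

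**The grid stays fine within most boxes.** Let $\rho_j(\beta)$ be the largest probability, given the $k$-box $\beta$, of a non-singleton $\mathcal G$-cell of bidder $j$. Let $\tilde V$ be the profile of rounded values, which determines $\beta$. Then

$$\mathbf E\rho_j(\beta)\le n^{-3}\sum_{u}\max_c\Pr[\tilde V=u\mid V_j\in c],$$

where $c$ ranges over bidder $j$'s cells of positive probability.

By Lemma 1, these conditional laws of $\tilde V$ increase stochastically with $c$. Stochastically ordered laws have a monotone coupling, so all of them can be realized along one random chain. A chain contains at most $n/\epsilon+1$ distinct rounded profiles. Hence the sum is at most $n/\epsilon+1$.

Call $\beta$ *typical* if $\sum_j\rho_j(\beta)\le n^{-1/2}$. By Markov's inequality, the other boxes have total probability at most $2/(\epsilon\sqrt n)\le\epsilon$.

**The auction in a typical box.** Since $n$ is large, Lemma 6 applies to $(V_T,W)$ conditioned on a typical $\beta$. At a cost of $\epsilon$, it gives a coarsening $\mathcal C_\beta$ of $\mathcal G$ on $T$, with at most $K=K(k,\epsilon)$ cells per bidder. Define $P_W$ and $f_c$ for this grid as in Step 2. Let $\eta=\epsilon/(2K)^k$.

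By Lemma 2, each $f_c(W)$ is within $n^{-1/2}\le\eta$ in $L^1$ of a monotone function of the $\mathcal G$-cells of $W$. Lemma 8, with $N=10n^3$, then gives $g_c\in\mathcal F$ within $2\eta$ of $f_c$.

Form the possibly signed vector $\tilde P_W$ from the $g_c$ by inclusion–exclusion. By (9), $\mathbf E\|P_W-\tilde P_W\|_1\le2\epsilon$. Run the $\mathcal C_\beta$-auction among $T$ that maximizes revenue under the weights $\tilde P_W$. This costs at most $4\epsilon$.

These local auctions combine into a $\mathcal G$-auction. Its total loss is at most $\epsilon+4\epsilon+\epsilon+\epsilon+4\epsilon=11\epsilon$.

**Counting.** The auction is specified by $k\le k^*$ and, for each box, by a coarsening and at most $K^k$ members of $\mathcal F$. In atypical boxes these choices are arbitrary. Let $\mathcal M(\mathcal G)$ contain all auctions so specified. It does not depend on $D$, and $\ln|\mathcal M(\mathcal G)|\le n^{O_\epsilon(1)}\exp(O_\epsilon(\sqrt n\ln^2n))$. ∎

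### 3.3 Proof of Theorem 1

By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(n^6\ln(2n/\delta))$ samples estimate all marginal distribution functions within $1/(4n^3)$, with probability at least $1-\delta/2$. Each open cell of $\mathcal G$ has empirical mass at most $1/(2n^3)$. So $\mathcal G$ is then $n^{-3}$-fine. It has at most $N=10n^3$ cells per bidder.

By Hoeffding's inequality, a further $O(\epsilon^{-2}\ln(2|\mathcal M|/\delta))$ samples select an auction within $\epsilon$ of the best in a finite class $\mathcal M$, with probability at least $1-\delta/2$.

**General affiliated distributions.** Use the class from Lemma 5 and rescale $\epsilon$.

**Distributions with $d$ common shocks.** Round each coordinate of $Z$ down to a multiple of $1/M$, where $M=dnN/\epsilon$. Fix $U_i$ and a cell $c$. The indicator that $V_i$ lies in or above $c$ is monotone in $Z$, so the rounding changes it with probability at most $d/M$. Hence the law of the cells of $V$ is within $\epsilon$ in total variation of a uniform mixture of $M^d$ product distributions.

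Round all marginal probabilities in these mixtures to multiples of $\epsilon/(nN)$. This gives a $2\epsilon$-cover of the possible laws, whose size has logarithm $O_{\epsilon,d}(n^{4d+4}\ln n)$. Let $\mathcal M$ contain an optimal $\mathcal G$-auction for each member of the cover. One of them earns at least $\mathrm{Opt}_{\mathcal G}(D)-4\epsilon$, which is at least $\mathrm{Opt}(D)-15\epsilon$ by Lemma 5. Rescaling $\epsilon$ completes the proof. ∎

## 4 Lower Bound

**Theorem 2.** *There is an absolute constant $\epsilon_0>0$ such that the following holds for all sufficiently large $n$. Suppose that, for every affiliated $D$ on $[0,1]^n$, a learner with $m$ samples obtains revenue at least $\mathrm{Opt}(D)-\epsilon_0$ with probability at least $2/3$. Then*

$$m\ge\exp\Big(\sqrt n\;e^{-O(\sqrt{\ln n})}\Big).$$

*This holds even if each bidder has at most two possible values, which are known to the learner.*

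All values in the construction lie in $[1/8,1]$. The bound therefore also applies to multiplicative approximation on $[1,H]$ for $H\ge8$.

### 4.1 Hard Instance

**A voting tree.** Take a tree of depth $L$ in which a node at depth $j<L$ has $B_j=4^{j+15}$ children. A configuration $\omega$ assigns a vote $\xi_u\in\{-1,+1\}$ to each leaf $u$. For an internal node $u$, let

$$S_u=\sum_{c\text{ child of }u}\xi_c,\qquad \xi_u=\operatorname{sign}(S_u)\in\{-1,0,+1\}.$$

Let $Q_u$ be the sum of $(|S_w|-1)_+$ over all internal nodes $w$ in the subtree of $u$, including $u$ itself.

We define the *label* $\Lambda_u$ recursively. If $\xi_u\ne0$, the label is $\xi_u$. Otherwise it is the tuple of the children's labels. We omit the subscript at the root.

Negating $\omega$ negates every entry of its label, and no label equals its own negation. A *tie-breaker* is a map $\theta$ from root labels to $\{-1,+1\}$ such that

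$$\theta(+1)=+1,\qquad\theta(-\Lambda)=-\theta(\Lambda).$$

Write $g_\theta(\omega)=\theta(\Lambda(\omega))$. Thus $g_\theta$ follows the root's vote unless the root abstains.

**The distribution.** Set

$$F=2Q+|\xi|,\qquad t=64B_{L-1},\qquad a=t^{-1/2},\qquad \nu(\omega)\propto e^{4aF(\omega)} .$$

The law $\nu$ is invariant under negation. So under $\nu$, $g_\theta$ is a uniform sign for every $\theta$.

Draw $Y=+1$ with probability $1/3$, and $Y=-1$ otherwise. Given $Y$, draw $t$ independent configurations $\omega^1,\dots,\omega^t$, each from the law

$$\nu(\omega)\,\frac{e^{aYg_\theta(\omega)}}{\cosh a}.\tag{10}$$

The distribution $D_\theta$ has three kinds of bidders:

- The *target* has value $1$ if $Y=+1$, and $1/2$ otherwise.
- The *default bidder* always has value $1/4$.
- Each leaf of each of the $t$ trees is a bidder, with value $1/4$ if it votes $+1$ and $1/8$ otherwise.

### 4.2 Analysis

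We show that $D_\theta$ is affiliated, that labels of tiny probability occur often, and that a good auction must predict $\theta$ on them.

**Lemma 9.** *If $\omega\le\omega'$ and $\xi_u(\omega)=\xi_u(\omega')$, then $\Lambda_u(\omega)=\Lambda_u(\omega')$. Consequently, every $g_\theta$ is monotone.*

*Proof.* All votes are monotone in $\omega$. The first claim is trivial if the common vote is nonzero. Otherwise $S_u=0$ in both configurations. No child's vote decreases from $\omega$ to $\omega'$, so none changes, and we apply induction.

For the second claim, if the root's vote is unchanged, then so is $g_\theta$. If the vote increases, then $g_\theta(\omega)=-1$ or $g_\theta(\omega')=+1$. ∎

**Lemma 10.** *Every $D_\theta$ is affiliated.*

*Proof.* Fix two configurations $\omega,\omega'$ of one tree. For a function $h$, write

$$\Delta h=h(\omega\vee\omega')+h(\omega\wedge\omega')-h(\omega)-h(\omega').$$

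We first prove by induction that every node satisfies

$$\Delta Q_u\ge|\Delta\xi_u|\qquad\text{and}\qquad\Delta Q_u+\Delta|\xi_u|\ge0.\tag{11}$$

At a leaf, all terms vanish. At an internal node, let $\psi(z)$ be any of $z$, $-z$ and $|z|$. In each case the function

$$\Psi(s)=(|s|-1)_++\psi(\operatorname{sign}s)$$

is convex and $1$-Lipschitz on the integers. Moreover, $Q_u+\psi(\xi_u)=\sum_cQ_c+\Psi(S_u)$, where $c$ ranges over the children of $u$.

Let $s,s',s_\wedge,s_\vee$ be the four values of $S_u$. Since $s_\wedge\le s,s'$, convexity gives

$$\Psi(s_\wedge)+\Psi(s+s'-s_\wedge)\ge\Psi(s)+\Psi(s').$$

The number $s_\vee$ differs from $s+s'-s_\wedge$ by $\Delta S_u$. Therefore

$$\Delta\Psi(S_u)\ge-|\Delta S_u|\ge-\sum_c|\Delta\xi_c|\ge-\sum_c\Delta Q_c .$$

So $\Delta(Q_u+\psi(\xi_u))\ge0$ for all three choices of $\psi$, which is (11).

Next we show that

$$|\Delta g_\theta|\le4\,\Delta F.\tag{12}$$

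By (11), $\Delta F=\Delta Q+(\Delta Q+\Delta|\xi|)$ is a sum of two nonnegative integers. If it is positive, then (12) holds because $|g_\theta|=1$.

If it is zero, then (11) forces $\Delta\xi=\Delta|\xi|=0$. The functions $1$, $z$ and $|z|$ span all functions on $\{-1,0,1\}$. So the root's votes at $\omega\wedge\omega'$ and $\omega\vee\omega'$ are its votes at $\omega$ and $\omega'$, in some order. By Lemma 9 the same is true of the labels, and $\Delta g_\theta=0$.

Finally, up to a function of $Y$ alone, the logarithm of the mass function of $D_\theta$ is

$$a\sum_{b=1}^t\big(4F(\omega^b)+Yg_\theta(\omega^b)\big).$$

For two profiles with the same $Y$, inequality (1) follows from (12). For two profiles with different $Y$, it follows from $\Delta F\ge0$ and the monotonicity of $g_\theta$. ∎

**Lemma 11.** *Let $N_0=\prod_{j=0}^{L-2}\big(\sqrt{B_j}/400\big)$. Under $\nu$, with probability at least $q=2^{-23}$, the root abstains and its label has probability at most $2^{-N_0}$.*

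*Proof.* Call a node at depth $L-1$ *large* if it abstains. Call a node at depth $j<L-1$ *large* if it abstains and has at least $\sqrt{B_j}/400$ large children. Let $\nu_u\propto e^{8aQ_u}$ be a law on the leaves below $u$. We show by induction from the bottom that, for $u$ at depth $j$,

$$\nu_u(u\text{ is large})\ge\frac1{100\sqrt{B_j}}.\tag{13}$$

Write $B=B_j$. The law $\nu_u$ is the product of the children's laws, reweighted by $e^{8a(|S_u|-1)_+}$. Under the product law, $S_u$ is a sum of $B$ independent symmetric variables in $[-1,1]$. Since $(8a)^2B\le1$, the weight has mean at most $2e^{1/2}<4$. The weight is always at least $1$. So it suffices to show that $u$ is large with probability at least $1/(24\sqrt B)$ under the product law.

Split $S_u$ into two independent, identically distributed halves, and let $S'$ be one of them. By Chebyshev's inequality, $|S'|\le\sqrt B$ with probability at least $1/2$. By symmetry and Cauchy–Schwarz,

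$$\Pr[S_u=0]=\sum_s\Pr[S'=s]^2\ge\frac1{12\sqrt B}.$$

This settles depth $L-1$. At smaller depths, the number of large children is binomial with mean at least $\sqrt B/200$, by induction. By a Chernoff bound, it falls below $\sqrt B/400$ with probability at most $e^{-\sqrt B/1600}$. Since $\sqrt B\ge2^{15}$, this is at most $1/(24\sqrt B)$. This proves (13).

At the root, $\nu$ differs from $\nu_u$ by the weight $e^{4a|\xi|}\in[1,2]$. So under $\nu$ the root is large with probability at least $2^{-15}/200\ge q$.

The label of a large root specifies all the leaves below at least $N_0$ abstaining nodes at depth $L-1$. The law $\nu$ depends on the leaves only through the sums at that depth. Given those sums, the patterns below the abstaining nodes are independent and uniform among the balanced patterns, of which there are at least two. Hence the label has probability at most $2^{-N_0}$. ∎

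Let $\boldsymbol\omega=(\omega^1,\dots,\omega^t)$ and $G=\sum_bg_\theta(\omega^b)$. For an auction, let $\alpha(\boldsymbol\omega)$ be the target's allocation when she bids $1/2$ and the other bids correspond to $\boldsymbol\omega$.

**Lemma 12.** *The revenue of any auction on $D_\theta$ is less than $\mathrm{Opt}(D_\theta)$ by at least*

$$\frac15\,\mathbf E_{\boldsymbol\omega\sim\nu^t}\big[\alpha\,(aG)_++(1-\alpha)(-aG)_+\big].$$

*Proof.* Bidders other than the target pay at most $1/4$ per unit. So if $Y=-1$, the revenue is at most $\alpha/2+(1-\alpha)/4$. If $Y=+1$, the target's utility is at least $\alpha/2$, so the revenue is at most $1-\alpha/2$. By (10), the expected revenue is at most

$$\frac12+\frac{\mathbf E_{\nu^t}\big[(1-\alpha)\sinh(aG)\big]}{3\cosh^ta}.$$

This bound is attained with $\alpha=\mathbf 1[G\le0]$ by the following auction. Offer the target the price $1/2$ if $G\le0$, and the price $1$ otherwise. If she declines, offer the item to the default bidder at $1/4$.

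Subtract the two expressions. The lemma follows from $|\sinh z|\ge|z|$ and $3\cosh^ta\le3e^{1/2}<5$. ∎

### 4.3 Proof of Theorem 2

**Expected loss.** Choose $\theta$ uniformly among all tie-breakers, and give a learner at most $2^{N_0/2}$ samples from $D_\theta$. To evaluate the bound in Lemma 12, draw $\boldsymbol\omega\sim\nu^t$ independently of everything else.

Call one of these $t$ trees *fresh* if its root abstains, and neither its label nor the negated label occurs in a sample or in another of the $t$ trees. By Lemma 11, with probability $1-o(1)$ as $L\to\infty$, at least $qt/2$ trees abstain with labels of probability at most $2^{-N_0}$. The probability that any such tree fails to be fresh is at most

$$2t^2\big(2^{N_0/2}+1\big)2^{-N_0}=o(1).$$

Condition on the samples, the learner's coins, $\boldsymbol\omega$, and all values of $\theta$ except those at the fresh labels and their negations. By (10), the likelihood of the samples involves $\theta$ only at labels that occur in them. So the values of $\theta$ at the fresh labels are still independent uniform signs.

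Write $G=G_0+R$, where $R$ is the sum of these signs. The conditioning fixes $G_0$ and $\alpha$. Since $\mathbf EG_0^2\le\mathbf EG^2=t$, we have $|aG_0|\le2$ with probability at least $3/4$. For large $L$, with probability at least $1/2$, this holds and there are also at least $qt/2$ fresh trees.

On that event, both $(aG)_+$ and $(-aG)_+$ have conditional expectation at least $\mathbf E(aR-2)_+$. By Jensen's inequality, this quantity does not decrease when $R$ gains more terms. By the central limit theorem, it is at least an absolute constant $c>0$ for large $L$. Lemma 12 now shows that the learner's expected loss is at least $c/10$.

**From success probability to expected loss.** Let $\epsilon_0=c/50$, and consider a learner as in the theorem. Run it $O(\ln(1/\epsilon_0))$ times, and choose among the outputs using $O(\epsilon_0^{-2}\ln(1/\epsilon_0))$ further samples. This uses $O(m+1)$ samples and has expected loss at most $4\epsilon_0<c/10$. Therefore $m+1=\Omega(2^{N_0/2})$.

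**The number of bidders.** The instance has $n_L=2+t\prod_{j<L}B_j$ bidders. We have

$$\ln n_L=\Theta(L^2),\qquad n_{L+1}/n_L=2^{O(L)},\qquad N_0\ge\sqrt{n_L}\;2^{-O(L)}.$$

Given $n$, take the largest $L$ with $n_L\le n$, and add bidders of constant value $1/8$. This affects none of the arguments above. Then $N_0\ge\sqrt n\,e^{-O(\sqrt{\ln n})}$, which proves the theorem. ∎

## A Missing Proofs in Section 2

### A.1 Proof of Lemma 2

Pass from $X^-$ to $X^+$ one coordinate at a time. Rounding the other coordinates in either direction is a monotone map, which can be absorbed into $f$. So it suffices to treat $J=\{j\}$.

List the intervals of positive probability as $I_1<I_2<\cdots$. Let $l_s$ and $r_s$ be the least and greatest support points in $I_s$. Put

$$a_s=\mathbf E[f(l_s,X_{-j})\mid X_j\in I_s],\qquad b_s=\mathbf E[f(r_s,X_{-j})\mid X_j\in I_s].$$

By Lemma 1 and the monotonicity of $f$, we have $0\le a_1\le b_1\le a_2\le b_2\le\cdots\le1$. Whenever $a_s\ne b_s$, the interval $I_s$ has probability at most $\rho_j$. Hence $\sum_s\Pr[X_j\in I_s]\,(b_s-a_s)\le\rho_j$. ∎

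### A.2 Proof of Lemma 3

Obtain $X^s$ by redrawing coordinate $s$ from its conditional law given $X_{-s}$. Let $\sigma_s=\mathbf E[\operatorname{sign}(X_s-X^s_s)\mid X]$. The pair $(X,X^s)$ is exchangeable and $f$ is monotone, so

$$\mathbf E\big|f(X)-\mathbf E[f(X)\mid X_{-s}]\big|\le\mathbf E|f(X)-f(X^s)|=\mathbf E\big[(2f(X)-1)\,\sigma_s\big].$$

Given $X_{-s}$, the variable $\sigma_s$ has mean zero and is nondecreasing in $X_s$. For $s'\ne s$, Lemma 1(b) shows that $\sigma_{s'}$ is nonincreasing in $X_s$. Oppositely ordered functions of one variable have nonpositive covariance, so $\mathbf E[\sigma_s\sigma_{s'}]\le0$. Thus $\mathbf E(\sum_{s\in J}\sigma_s)^2\le|J|$. Sum the displayed inequality over $s$ and apply Cauchy–Schwarz. ∎

### A.3 Proof of Lemma 4

Total variation distance is the supremum of the distances between finite roundings. So we may assume that $X_{-i}$ has finite support. For $z\le z'$, inequality (1) gives

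$$P_0(z)P_-(z')\le P_-(z)P_0(z').$$

Hence $P_0(z)>P_-(z)$ implies $P_0(z')\ge P_-(z')$. Let $\mathcal U$ be the upward closure of $\{z:P_0(z)>P_-(z)\}$. Then

$$d_{\rm TV}(P_0,P_-)=P_0(\mathcal U)-P_-(\mathcal U)\le P_+(\mathcal U)-P_-(\mathcal U)\le d_{\rm TV}(P_+,P_-),$$

where the first inequality is Lemma 1(b). ∎
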